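# Maximum Entropy Distributions on Regular Spectrahedra: A Computational Threshold at Linear Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a spectrahedron of $n\times n$ matrices defined by $m$ equations, and the maximum entropy distribution with a prescribed mean on its points of rank at most $k$. We show that, for every fixed $R$, this distribution can be computed and sampled in randomized polynomial time when $n,m\le Rk$. We assume that the equations fix the trace and are quantitatively nonsingular near their rank-$k$ solutions, and that all numerical parameters are polynomially bounded. No symmetry or high-temperature condition is needed. Linear rank is also necessary: for correlation matrices, the randomized Exponential Time Hypothesis rules out a polynomial time algorithm for every efficiently computable rank function with $\sqrt{2n}\le k(n)=o(n)$. In that range the convex hull of the support is already the whole spectrahedron, so linear optimization is easy. The algorithm rests on a variational formula for the partition function and on a decomposition of the Gibbs measure into log-concave pieces.

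## 1 Introduction

A spectrahedron is the feasible set $S=\{X\succeq0:\mathcal AX=b\}$ of a semidefinite program, where $\mathcal A$ maps symmetric $n\times n$ matrices linearly to $\mathbb R^m$. Its points of rank at most $k$ are the matrices $xx^\top$ with $x$ in
$$\mathcal M=\{x\in\mathbb R^{n\times k}:\mathcal A(xx^\top)=b\}.$$
This nonconvex set is the search space of the Burer–Monteiro method [5, 4]. It carries the *Leray measure* $\delta(\mathcal A(xx^\top)-b)\,dx$, whose normalization we denote by $\mu$. The basic example is the *elliptope* of correlation matrices, defined by $X_{ii}=1$. There $\mu$ is the law of $n$ independent uniform unit vectors in $\mathbb R^k$.

**The problem studied in this paper.** Given $A\in S$, we seek the distribution on $\mathcal M$ with $\mathbb E\,xx^\top=A$ that is closest to $\mu$ in Kullback–Leibler divergence. Its density is proportional to $e^{-\langle Y,xx^\top\rangle}$ for some $Y$, and the main task is to evaluate
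$$\mathcal E(Y)=\log\int_{\mathcal M}e^{-\langle Y,xx^\top\rangle}d\mu(x).$$
For the elliptope, this is the free energy of the $O(k)$ spin model with arbitrary couplings.

Leake and Vishnoi solved the analogous problem for Hermitian projections [13] and then for adjoint orbits of compact Lie groups [14], where the Harish-Chandra formula evaluates the integral. Sampling on unitary orbits was treated in [12]. The convex hulls of adjoint orbits are spectrahedra, and [14] presents its theorem as a maximum entropy algorithm for a class of spectrahedra. We ask what survives when the group and its integral formula are taken away.

**A special case.** If $k\ge n+1$, then $xx^\top$ has density proportional to $\det(X)^{(k-n-1)/2}$ on $S$. This is log-concave, so the algorithms of [17] apply. If $k<n$, the measure lives on the boundary of $S$ and this argument is lost. Yet the convex hull of the support remains equal to $S$ down to $k=\sqrt{2m}$, by a theorem of Barvinok and Pataki [1, 18]. For the elliptope, this leaves the whole range $\sqrt{2n}\le k<n$.

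**Our contribution.** We locate the threshold at linear rank. For regular equations and polynomially bounded data, the problem is solvable in polynomial time whenever $k$ is any fixed fraction of $\max(n,m)$ (Theorem 3.2). Under the randomized Exponential Time Hypothesis, it is not solvable in polynomial time on the elliptope when $\sqrt{2n}\le k=o(n)$ (Theorem 3.3). The proofs have five ingredients.

1. **A variational formula (Theorem 3.4).** Up to an error $o(k)$, the free energy is the maximum of a concave log-determinant objective minus a fluctuation determinant. Gaussian approximations of this shape, taken at the analytic center, were used for volumes by Barvinok and Hartigan [2] and by Doğan, Leake and Ravichandran [8]. Here the fluctuation determinant can move the maximum far from that center and split it into many modes.

2. **Leverage (Section 5.1).** The failure of convexity is controlled by the sum of the squares of an orthonormal basis of the constraints. Barvinok and Rudelson [3] showed that a quadratic system is solvable when this matrix is very small. In our setting it has boundedly many large eigenvalues, and we condition on the corresponding directions. Koehler, Lee and Risteski [11] treat spikes of Ising models in a similar spirit, but our exceptional directions change from mode to mode.

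3. **Random cutting planes (Section 5.4).** A sequence of $O(\log k)$ random cuts reaches any given mode with inverse polynomial probability. The analysis combines a potential argument with Csiszár's method of bounding the mass of a convex set [6].

4. **A log-concave lift (Sections 5.3 and 5.5).** Near a mode, and after conditioning on boundedly many numbers, the measure is the image of a strongly log-concave measure, up to exponentially small error.

5. **Order by disorder (Section 6).** Thermal fluctuations of tightly bound spins create nonconvex interactions, an effect familiar in magnetism [9]. We use it to encode $d$-clique with $O(dk)$ spins.

**Connection to low-rank semidefinite programming.** Li and Erdogdu [16] prove log-Sobolev inequalities on products of spheres at low temperature, under Morse-type hypotheses and with instance-dependent constants. Wei [19] proves log-concavity of Riesz kernels with large exponents, which covers the joint law of $m$ quadratic forms when $k$ is sufficiently large in terms of $m$. Our algorithm assumes nothing about the energy landscape and allows $k$ to be smaller than both $m$ and $n$.

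## 2 Preliminaries

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the trace norm. We write $(\mathcal AX)_i=\langle A_i,X\rangle$ and $\psi(\beta)=\min(\beta,\beta^2)$.

**Model of computation.** We count arithmetic operations on real numbers and allow Gaussian samples. Eigendecompositions, convex programs, fixed points of contractions and short analytic flows are treated as exact. Those that occur below can be computed to error $2^{-k}$ in polynomial time.

**Gaussian estimates.** Let $g$ be a standard Gaussian vector. We use the Poincaré inequality, the bound $\mathbb Ee^{f(g)-\mathbb Ef(g)}\le e^{\ell^2/2}$ for $\ell$-Lipschitz $f$, and Bernstein's inequality
$$\Pr\big(g^\top Bg-\operatorname{Tr}B+\langle v,g\rangle\ge t\big)\le\exp\Big(-c\min\Big\{\frac{t^2}{|B|^2+|v|^2},\frac t{\|B\|}\Big\}\Big).$$

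**Theorem 2.1 (Sudakov and dual Sudakov inequalities; [15, Section 3.3]).** *Let $[\cdot]$ be a seminorm on a Euclidean space and let $u>0$. The Euclidean unit ball has a $u$-net for $[\cdot]$, and the dual ball $\{v:\langle v,s\rangle\le[s]\text{ for all }s\}$ has a Euclidean $u$-net, each of size at most $\exp(C(\mathbb E[g])^2/u^2)$.*

**Theorem 2.2 (Log-concave integration; [17]).** *Let $V:\mathbb R^N\to\mathbb R$ be given by an evaluation oracle, with $V(p)-|p|^2/\kappa$ convex and $|V(p)|\le\kappa(1+|p|^2)$. In time $\operatorname{poly}(N,\kappa,1/\varepsilon)$ one can estimate $\int e^{-V}$ within a factor $1\pm\varepsilon$ with probability $1-\varepsilon$, and sample from the normalization of $e^{-V}$ within total variation distance $\varepsilon$.*

**Multicolored Clique.** The input is a graph whose vertices form $d$ classes of size $N$, and the question is whether some clique meets every class. The problem is NP-complete. Under the randomized Exponential Time Hypothesis (ETH), it has no randomized algorithm with running time $f(d)N^{O(1)}$ [7, Chapter 14].

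## 3 Our Framework and Results

### 3.1 The Maximum Entropy Framework

The following is a quantitative form of the smoothness assumption in [4].

**Definition 3.1 (Regular equations).** The pair $(\mathcal A,b)$ is *$\kappa$-regular at rank $k$* if $\mathcal M$ is nonempty and

1. $n,m,k,\|\mathcal A\|,|b|\le\kappa$;
2. $\mathcal A^*t_0=I$ for some $t_0$ with $|t_0|\le\kappa$;
3. $|(\mathcal A^*t)x|\ge|t|/\kappa$ for all $t$, whenever $|\mathcal A(xx^\top)-b|\le1/\kappa$.

Assume $k\ge\sqrt{2m}$, so that $S$ is the convex hull of the matrices $xx^\top$ with $x\in\mathcal M$. A point is in the *$\eta$-interior* of $S$ if the ball of radius $\eta$ around it, inside $\{\mathcal AX=b\}$, lies in $S$. Following [13, 14], we work with the dual program
$$\operatorname{OPT}(A)=\inf_{Y\in\ker\mathcal A}f_A(Y),\qquad f_A(Y)=\langle Y,A\rangle+\mathcal E(Y).$$
To *solve it to accuracy $\varepsilon$* is to return $Y^\circ$ with $f_A(Y^\circ)\le\operatorname{OPT}(A)+\varepsilon$, together with a number within $\varepsilon$ of $\operatorname{OPT}(A)$.

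Let $\nu_Y\propto e^{-\langle Y,xx^\top\rangle}\mu$. By strong duality [13], the maximum entropy distribution is $\nu_{Y^\star}$ for the minimizer $Y^\star$. Moreover $\mathrm{KL}(\nu_{Y^\star}\|\nu_{Y^\circ})=f_A(Y^\circ)-f_A(Y^\star)$. Hence a sample from $\nu_{Y^\circ}$ is an approximate sample from the maximum entropy distribution.

### 3.2 Main Results

**Theorem 3.2 (Algorithm at linear rank).** *Fix $R,a\ge1$. There is a randomized algorithm with running time $k^{O_{R,a}(1)}$ and the following guarantees. Suppose that $k\ge k_0(R,a)$, that $n,m\le Rk$, and that $(\mathcal A,b)$ is $k^a$-regular at rank $k$.*

*(a) Given $Y$ with $|Y|\le k^a$, it estimates $\mathcal E(Y)$ within $k^{-a}$ and samples from $\nu_Y$ within total variation distance $k^{-a}$.*

*(b) Given $A$ in the $k^{-a}$-interior of $S$, it solves the dual program to accuracy $k^{-a}$.*

*The failure probability is at most $k^{-a}$.*

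**Theorem 3.3 (Hardness below linear rank).** *There is an absolute constant $a_0$ with the following property. Let $k(n)$ be computable in time $\operatorname{poly}(n)$, with $\sqrt{2n}\le k(n)=o(n)$. Under the randomized ETH, neither of the following tasks for the elliptope at rank $k(n)$ has a randomized polynomial time algorithm:*

*(a) estimating $\mathcal E(Y)$ within $1$ for $|Y|\le n^{a_0}$;*

*(b) solving the dual program to accuracy $n^{-a_0}$ for $A$ in the $n^{-a_0}$-interior.*

*If $k(n)\le n^{1-c}$ for some $c>0$, the assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ suffices.*

Theorem 3.2 follows from a result in which the equations are replaced by a quadratic penalty. That result needs no regularity. Define
$$\Phi(X)=\langle Y,X\rangle+\tfrac12|\mathcal AX-b|^2,\qquad\lambda(dx)=\Big(\frac k{2\pi e}\Big)^{nk/2}e^{-\frac k2\Phi(xx^\top)}dx,\qquad Z=\lambda(\mathbb R^{n\times k}).$$
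For $X\succ0$, put
$$\phi(X)=\log\det X-\Phi(X),\qquad M(X)_{ij}=\delta_{ij}+\operatorname{Tr}(A_iXA_jX),\qquad\mathcal F(X)=\tfrac k2\phi(X)-\tfrac12\log\det M(X).$$

**Theorem 3.4 (Variational formula and counting oracle).** *Fix $R,a\ge1$. Suppose that $k\ge k_0(R,a)$, $n,m\le Rk$, $k^{-a}I\preceq Y\preceq k^aI$, and $\|\mathcal A\|,|b|\le k^a$. Then, uniformly over such data,*
$$\log Z=\max_{X\succ0}\mathcal F(X)+o(k).$$
*In time $k^{O_{R,a}(1)}$ one can estimate $Z$ within a factor $1\pm k^{-a}$ with probability $1-k^{-a}$, and sample from $\lambda/Z$ within total variation distance $k^{-a}$.*

**Remark 3.5.** The running time is polynomial in the magnitude of the data, not in its bit length, and we do not estimate the exponent. Under the randomized ETH the exponent must be unbounded in $R$ once $a$ is large enough, because the reduction in Section 6 encodes $d$-clique with $R=7d$.

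## 4 Proof of the Main Result

We deduce Theorem 3.2 from Theorem 3.4 and the two lemmas in the subsections below.

**(1) Soften the equations.** The trace is constant on $S$, so we may add a multiple of $I$ to $Y$ and assume $Y\succeq I$. Let $u(x)=\mathcal A(xx^\top)-b$ and consider the measure
$$\exp\big(-\langle Y,xx^\top\rangle-|u(x)|^2/2\varsigma^2\big)\,dx,$$
where $\varsigma$ is a sufficiently large negative power of $k$. Theorem 3.4 applies to it with a larger value of $a$.

The region $|u|>\sqrt\varsigma$ has mass at most $\exp(k^{O(1)}-1/2\varsigma)$. The weighted Leray mass of $\mathcal M$ is at least $\exp(-k^{O(1)})$, by the proof of Lemma 4.2. Lemma 4.1 then shows that the total mass is $(2\pi\varsigma^2)^{m/2}$ times this Leray mass, up to a factor $1\pm k^{O(1)}\sqrt\varsigma$. It also shows that flowing a sample back to $\mathcal M$ gives $\nu_Y$ with the same error. The exponents here do not depend on $\varsigma$. Dividing by the result for $Y=0$ gives $\mathcal E(Y)$, which proves (a).

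**(2) Bound the optimal solution.** Since $f_A(0)=0$, Lemma 4.2 gives $|Y^\star|\le k^{O(1)}$.

**(3) Minimize.** The function $f_A$ is convex, and its gradient and Hessian are bounded by $k^{O(1)}$. Part (a) and finite differences give its gradient to any inverse polynomial accuracy. Projected gradient descent on the ball from (2) proves (b). ∎

### 4.1 Nearby Fibers

**Lemma 4.1.** *There is an absolute constant $C$ with the following property. Let $(\mathcal A,b)$ be $\kappa$-regular, $|Y|\le\kappa$ and $|u|\le\kappa^{-C}$. Then an explicit flow maps $\mathcal M$ diffeomorphically onto $\{\mathcal A(xx^\top)=b+u\}$. It moves points by at most $\kappa^C|u|$, and it preserves the Leray measure weighted by $e^{-\langle Y,xx^\top\rangle}$ up to a factor $e^{\pm\kappa^C|u|}$.*

*Proof.* Let $J$ be the derivative of $x\mapsto\mathcal A(xx^\top)$, so that $J^\top t=2(\mathcal A^*t)x$. On the region in Definition 3.1(3) we have $|x|\le\kappa^{O(1)}$. There the vector field $J^\top(JJ^\top)^{-1}u$ has norm and divergence at most $\kappa^{O(1)}|u|$. Its time-one flow translates the constraint values by $u$, so it distorts Leray measure by the same factor as Lebesgue measure. ∎

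### 4.2 Bounding Box

The next proof is the balanced measure argument of [13].

**Lemma 4.2.** *If $(\mathcal A,b)$ is $\kappa$-regular and $A$ is in the $\eta$-interior of $S$, with $\eta\le1$, then $f_A(Y)\ge\eta|Y|/2-\kappa^{O(1)}\log(2/\eta)$ for all $Y\in\ker\mathcal A$.*

*Proof.* Some $x\in\mathcal M$ has $\langle Y,A-xx^\top\rangle\ge\eta|Y|$, and half of this bound persists within distance $\eta\kappa^{-O(1)}$ of $x$. By Lemma 4.1, a smaller ambient ball around $x$, still of radius $\eta\kappa^{-O(1)}$, flows into that part of $\mathcal M$. Comparing volumes shows that this part has Leray mass at least $(\eta/2)^{\kappa^{O(1)}}$. The same comparison bounds the total Leray mass by $\exp(\kappa^{O(1)})$. ∎

## 5 Counting Oracle via a Variational Formula

This section proves Theorem 3.4. Throughout, $k$ is sufficiently large. Unless stated otherwise, implicit constants may depend on $R$, $a$ and the fixed small parameters introduced below. For $\mathcal C\subseteq\mathbb S^n$ we write $\lambda(\mathcal C)=\lambda\{x:xx^\top\in\mathcal C\}$.

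### 5.1 Centers and leverage

Fix $X\succ0$. To work *in the coordinates of $X$* is to substitute $X^{1/2}x$ for $x$. Then $X$ becomes $I$ and $A_i$ becomes $X^{1/2}A_iX^{1/2}$. Put $\Delta=xx^\top-I$ and $T=X^{1/2}\nabla\phi(X)X^{1/2}$. Let $\gamma$ denote the law with independent $N(0,1/k)$ entries.

Expanding the quadratic $\Phi$ about $X$ gives
$$\lambda(dx)=\exp\Big(\tfrac k2\phi(X)+\tfrac k2\langle T,\Delta\rangle-\tfrac k4|\mathcal A\Delta|^2\Big)\gamma(dx).\tag{1}$$
If $X'\succ0$ equals $I+E$ in these coordinates, then
$$\phi(X')=\phi(X)+\langle T,E\rangle-D(E)-\tfrac12|\mathcal AE|^2,\tag{2}$$
where $D(E)=\operatorname{Tr}E-\log\det(I+E)\ge|E|-\log(1+|E|)\ge\frac14\psi(|E|)$.

The *center* of a closed convex set $\mathcal C$ is the maximizer $X$ of $\phi$ on $\mathcal C$. By optimality, $\langle T,E\rangle\le0$ throughout $\mathcal C$. Hence
$$\lambda(\mathcal C)\le e^{k\phi(X)/2},\qquad\phi(X')\le\phi(X)-\tfrac14\psi(|E|)\quad\text{for }X'\in\mathcal C.\tag{3}$$

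Let $X_0$ be the center of $\mathbb S^n$. Call $X$ *relevant* if $\phi(X)\ge\phi(X_0)-\Lambda\log k$, for a constant $\Lambda$ chosen below. Since $Y\succeq k^{-a}I$, relevant matrices have norm at most $k^{O(1)}$, so $I\preceq M(X)\preceq k^{O(1)}I$. Their inverses are also polynomially bounded, by (2) and the identity $X_0^{-1}=\nabla\Phi(X_0)$. Choose $\Lambda$ so that
$$Z_0:=e^{k\phi(X_0)/2}k^{-\Lambda k/2}\le k^{-2k}e^{\mathcal F(X_0)}.\tag{4}$$

Call a convex set *negligible* if its center is not relevant or if it contains no positive definite matrix. A negligible set has mass at most $Z_0$. In the second case its positive semidefinite members share a kernel vector, so its mass is zero.

Finally, let $\mathcal H=\mathbb S^n\oplus\mathbb R^m$, with elements written $s=(U_s,\zeta_s)$. In the coordinates of $X$, let
$$L=\{(\mathcal A^*t,-t):t\in\mathbb R^m\}.$$
The Gram matrix of this parametrization is $M(X)$. The *leverage matrix* is $\Sigma=\sum_iU_{s_i}^2$, summed over an orthonormal basis of $L$. It does not depend on the basis, and $\operatorname{Tr}\Sigma\le m$.

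Given a threshold, let $H$ be the span of the eigenvectors of $\Sigma$ above it, let $P$ be the projection onto $H$, and let $\Pi=I-P$. Write $x_H$ for the rows of $x$ in $H$, and put
$$Q_s=\Pi U_s\Pi,\qquad C_s=\Pi U_sP.$$

### 5.2 An upper bound for convex sets

**Proposition 5.1.** *Every closed convex $\mathcal C\subseteq\mathbb S^n$ satisfies $\lambda(\mathcal C)\le e^{o(k)}\big(Z_0+\sup_{X\in\mathcal C,\,X\succ0}e^{\mathcal F(X)}\big)$.*

*Proof.* Suppose that $\mathcal C$ has a relevant center $X$, and work in its coordinates. Use the threshold $k^{0.9}$, so that $\dim H\le Rk^{0.1}$. Let $\mathcal G$ be the event that every entry of $x_Hx_H^\top-I$ is at most $k^{-0.2}$ in absolute value. We claim that
$$\lambda(\mathcal C\cap\mathcal G)\le e^{\mathcal F(X)+o(k)}.\tag{5}$$

The rest of $\mathcal C$ is covered by its intersections with $O(k^{0.2})$ half-spaces. By (3), passing to one of these lowers the value of $\phi$ at the center by at least $k^{-0.4}/4$. Recurse, stopping at negligible sets. The resulting tree has depth $O(k^{0.4}\log k)$ and hence $e^{o(k)}$ nodes. So (5) implies the proposition.

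By (1), it suffices to show, for each fixed $x_H$ allowed by $\mathcal G$, that
$$\mathbb E_\gamma\big[e^{-\frac k4|\mathcal A\Delta|^2}\mid x_H\big]\le e^{o(k)}\det M(X)^{-1/2}.$$
Write $e^{-\frac k4|\mathcal A\Delta|^2}=\mathbb E_te^{\frac{ik}2\langle\mathcal A^*t,\Delta\rangle}$ with $t\sim N(0,\frac2kI)$, and put $s=(\mathcal A^*t,-t)$. The Gaussian integral over the remaining rows of $x$ has modulus
$$\det(I+Q_s^2)^{-k/4}\exp\Big(-\tfrac k2\operatorname{Tr}\big(C_s^\top(I+Q_s^2)^{-1}C_s\,x_Hx_H^\top\big)\Big)\le\mathbb E_v\,e^{-\frac12|\Pi U_sv|^2}.$$
Here $v$ is an $n\times\lfloor k/2\rfloor$ matrix. Its rows in $H$ are fixed, with $v_Hv_H^\top=kx_Hx_H^\top$, and its other entries are standard Gaussians.

Integrating over $t$ gives the upper bound $\det M(X)^{-1/2}\,\mathbb E_v\det(B^\top B)^{-1/2}$, where $B$ is the linear map on $L$ given by
$$Bs=\big(\sqrt{2/k}\,\Pi U_sv,\ \zeta_s\big).$$
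The singular values $\sigma_i$ of $B$ are at least $k^{-O(1)}$. Therefore
$$\det(B^\top B)^{-1/2}\le e^{O(\log k)f(v)},\qquad f(v)=\sum_i(1-\sigma_i)_+.$$
Since $\sum_iQ_{s_i}^2\preceq k^{0.9}I$, the map $v\mapsto B$ is $\sqrt{2k^{-0.1}}$-Lipschitz in Frobenius norm. So $f$ is $O(k^{0.45})$-Lipschitz.

It remains to bound $\mathbb Ef$. On $\mathcal G$, the quadratic form $\mathbb E|Bs|^2$ equals $|s|^2-|PU_sP|^2$ up to $O(k^{-0.1})|s|^2$. Thus $\|\mathbb EB^\top B-I\|_1=O(k^{0.9})$. The Poincaré inequality, applied to each entry, gives
$$\mathbb E|B^\top B-\mathbb EB^\top B|^2\le8k^{-0.1}\,\mathbb E|B|^2=O(k^{0.9}).$$
Hence $\mathbb Ef\le\mathbb E\|B^\top B-I\|_1=O(k^{0.95})$. Gaussian concentration now gives $\mathbb Ee^{O(\log k)f}=e^{o(k)}$, which proves (5). ∎

### 5.3 Local coordinates

Work in the coordinates of any $X\succ0$. From now on the threshold is $\delta k$ for a small constant $\delta$, so that $\dim H\le R/\delta$.

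A *point* is a pair $p=(x,z)$ with $z\in\mathbb R^m$, and we set $\xi(p)=(\Delta,\sqrt2z)\in\mathcal H$. We regard $\lambda$ as a measure on points by taking $z=\mathcal A\Delta/\sqrt2$. This is the condition $\xi(p)\perp L$.

Let $\mathbb S_H\subseteq\mathcal H$ consist of the pairs $(U,0)$ with $U=PUP$. Define
$$L^+=L+\mathbb S_H+\mathbb R(T,0),\qquad W=L^+\ominus\mathbb S_H,$$
and let $F(p)$ be the projection of $\xi(p)$ onto $W$. We have $\dim W\le m+1$, and $L^+\ominus L$ has bounded dimension. So an orthonormal basis $(s_i)$ of $W$ satisfies
$$\sum_i\big(Q_{s_i}^2+C_{s_i}C_{s_i}^\top\big)=\Pi\Big(\sum_iU_{s_i}^2\Big)\Pi\preceq2\delta kI.\tag{6}$$

With all suprema over the unit ball of $W$, put
$$[s]=\|Q_s\|+\sup_t|Q_tC_s|,\qquad h_0(p)=\max\Big\{\sup_{s,t}|\langle Q_tQ_s,\Delta\rangle|,\ \sup_{s,t}|\langle Q_tC_s,\Delta\rangle|,\ [F(p)]\Big\}.$$
These are built from operator norms of explicit matrices, so they are computable. Call $p$ *$r$-good* if $h_0(p)\le r$ and $|F(p)|,\|x\|\le K_0$. Let $\pi$ be the Gaussian measure $N(0,\frac2kI)$ on $W$.

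A measure on points, of total mass at most one, is *$\alpha$-concentrated* if the set $\{\langle v,\xi\rangle\ge\beta\}$ has mass at most $e^{-c_0k\psi(\beta)}$ whenever $|v|\le1$ and $\alpha\le\beta\le1/\alpha$. Here $c_0\le1/64$ is a small absolute constant.

**Lemma 5.2 (Concentration implies goodness).** *There is $K_0=K_0(R)\ge1$ such that, for each $r>0$ and all sufficiently small $\alpha$ and $\delta$, the following holds for some $c>0$. Every $\alpha$-concentrated measure gives mass at most $e^{-ck}$ to the points that are not $r$-good. Moreover $\pi\{[s]\le r,\ |s|\le K_0\}\ge1-e^{-ck}$.*

*Proof.* The bounds on $\|x\|$, $|F|$ and $|s|$ follow from union bounds over nets of size $e^{O(Rk)}$. For the rest, fix $u>0$, and write $\epsilon_\delta$ for quantities that tend to zero with $\delta$.

Let $g$ be standard Gaussian in $W$. By (6),
$$\mathbb E\|Q_g\|^4\le3\operatorname{Tr}\Big(\sum_iQ_{s_i}^2\Big)^2\le6\delta k(m+1).$$
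By Theorem 2.1, the unit ball has a $u$-net $\mathcal N$ for the seminorm $\|Q_t\|$, of size $e^{\epsilon_\delta k}$.

For $t\in\mathcal N$, the map $s\mapsto Q_t(Q_s+C_s)$ has squared Frobenius norm at most $2\delta k$. It is therefore within $u$, in operator norm, of a map of rank at most $2\delta k/u^2$. Since $u$ was arbitrary, the sets $\{Q_tQ_s\}$ and $\{Q_tC_s\}$ have Euclidean $u$-nets of size $e^{\epsilon_\delta k}$.

Gaussian concentration and a union bound over $\mathcal N$ give
$$\mathbb E\sup_t|Q_tC_g|\le u\sqrt{m+1}+\sqrt{2\delta k}+\sqrt{2\log|\mathcal N|}.$$
Again $u$ is arbitrary, so $\mathbb E[g]\le\epsilon_\delta\sqrt k$. As $[s]\le2|s|$, concentration proves the assertion about $\pi$. By Theorem 2.1, the dual ball of $[\cdot]$ also has a $u$-net of size $e^{\epsilon_\delta k}$.

Now choose $u$ small in terms of $r$ and $R$, and then choose $\alpha$ and $\delta$. Outside mass $e^{-ck}$, all elements of these three nets pair with $\xi$ to at most $r/4$ in absolute value. This gives $[F]\le r/4+uK_0\le r$.

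Each bilinear supremum in $h_0$ is at most twice its maximum over $81^{m+1}$ pairs $(s,t)$ taken from $1/4$-nets. For each pair, the matrix is within $u$ of a net element. The difference pairs with $\Delta$ to more than $r/4$ in absolute value on a set of mass at most $2e^{-c_0kr/4u}$. A union bound finishes the proof. ∎

**Slices.** For $y\in L^+\ominus L$, write $y=y_H+y_W$ with $y_H\in\mathbb S_H$ and $y_W\in W$. The projection of $\xi(p)$ onto $L^+$ equals $y$ exactly when
$$x_Hx_H^\top=I+y_H\qquad\text{and}\qquad F(p)=y_W.$$
Everything is invariant under $x\mapsto xO$ for orthogonal $O$, so we freeze $x_H=[(I+y_H)^{1/2},0]$. From here on, $p$ and $\gamma$ refer to the remaining coordinates. If $|y|\le\alpha/2$, then $\gamma$ is $\alpha$-concentrated, by Bernstein's inequality. Define
$$\sigma_y=(4\pi/k)^{\dim W/2}\,\delta(F(p)-y_W)\,\gamma(dp).$$

The factor $e^{-k|\mathcal A\Delta|^2/4}$ in (1) is $(4\pi/k)^{m/2}$ times the density of $\sqrt2z$ at $\mathcal A\Delta$. Passing to orthonormal coordinates on $L$ contributes $\det M(X)^{-1/2}$. Hence, up to a uniformly random right rotation,
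$$\lambda=\int\omega(y)\,\sigma_y\,dy,\qquad\omega(y)=c_k\,e^{\mathcal F(X)+\frac k2\langle(T,0),y\rangle}\det(I+y_H)^{\frac{k-\dim H-1}2}e^{-\frac k2\operatorname{Tr}y_H}.\tag{7}$$
The last two factors come from the Wishart density of $x_Hx_H^\top$. The constant $c_k$ is explicit, and $|\log c_k|=O(\log k)$ by Stirling's formula. Leray measures are taken on regular points. The next lemma produces such points, so the singular ones form a proper algebraic subset, which is $\lambda$-null.

We move off a slice with the maps
$$\Theta_s(x,z)=\big((I+N_s)x,\ z+\zeta_s/\sqrt2\big),\qquad N_s=\tfrac12Q_s+C_s,\qquad s\in W.$$
They fix $x_H$, and $N_s+N_s^\top=U_s$. Put $K=K_0(1+K_0)$ and
$$h(p)=\max\{h_0(p),\ |F(p)|-K,\ \|x\|-K\}.$$

**Lemma 5.3 (Product coordinates).** *There are $r_0,r_1>0$ such that the following holds for $\sqrt\delta\le r\le r_0$ and $|y|\le r$. In this lemma, $r_0$, $r_1$ and all implicit constants depend only on $R$.*

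*(a) Every $p$ with $h(p)\le r$ has a unique representation $p=\Theta_sq$ with $F(q)=y_W$ and $|s-F(p)|\le r_1$. In these coordinates,*
$$e^{-\Psi(p)}\gamma(dp)=\sigma_y(dq)\,\pi(ds)$$
*for an efficiently computable function $\Psi$ satisfying*
$$|\Psi|=O(rk),\qquad|\nabla\Psi|=O(r^{2/3}k),\qquad\|\nabla^2\Psi\|=O(r^{1/3}k).$$
*On the same set of points, the identity persists when $y$ moves by at most $r/2$, and $\Psi$ is $O(k)$-Lipschitz in $y$.*

*(b) Suppose that $q$ is $r$-good, $F(q)=y_W$, $[s]\le r$ and $|s|\le K_0$. Then $p=\Theta_sq$ satisfies $h(p)=O(r)$ and $F(p)=s+O(r)$.*

*Proof.* We complexify and extend all inner products bilinearly.

*Stability.* Let $p_0=(x_0,z_0)$ and $s_0$ be real, with $h(p_0)\le r$, $[s_0]\le r$ and $|s_0|\le K+1$. Let $p$ and $s$ be complex and within $\varrho$ of them, where $\varrho\ge r$ is small. We also let $y$ move by a complex amount at most $r$, which changes $x_H$ by $O(r)$. Let $w$ be the matrix part of $\Theta_s^{\pm1}p$, and put $\Delta_w=ww^\top-I$.

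We have $(I+N_s)^{-1}=I-(I+Q_s/2)^{-1}N_s$. So $w=x_0\pm C_{s_0}x_0$, up to an error of operator norm $O(\varrho)$. Consequently
$$\|w\|=O(1),\qquad|w-x_0|=O(1),\qquad|Q_t(w-x_0)|=O(\varrho)|t|.$$
Since $h_0(p_0)\le r$, it follows that for unit vectors $t,t'$,
$$\langle Q_tQ_{t'},\Delta_w\rangle=O(\varrho),\qquad\langle Q_tC_{t'},\Delta_w\rangle=O(\varrho),\qquad\langle C_t^\top C_{t'},\Delta_w\rangle=O(r).\tag{8}$$

*Part (b).* Take $p_0=q$, $s_0=s$ and $\varrho=r$. For a unit vector $t$,
$$\langle t,F(\Theta_sq)-F(q)\rangle=2\langle U_tN_s,x_0x_0^\top\rangle+\langle\zeta_t,\zeta_s\rangle+\langle N_sx_0,Q_tN_sx_0\rangle=\langle t,s\rangle+O(r).$$
Together with (8) and the bound $\|(I+N_s)x_0\|\le K$, this proves (b).

*Solving for $s$.* Now take $s_0=F(p_0)$, and let $w$ be the matrix part of $\Theta_s^{-1}p$. The derivative of $s\mapsto F(\Theta_s^{-1}p)$ is $-G$, where
$$G(t,t')=2\big\langle\Pi U_tw,\ (I+Q_s/2)^{-1}N_{t'}w\big\rangle+\langle\zeta_t,\zeta_{t'}\rangle.$$
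By (8), $\|G-I\|=O(\varrho)$. This also holds along the segment from $0$ to $s_0$, since each of its points can play the role of $s_0$ above. Integrating along the segment gives $F(\Theta_{s_0}^{-1}p)=O(\varrho)$.

Choose $r_1$ so that $\|G-I\|\le1/2$ for $\varrho\le r_1$. Let $|p-p_0|\le r^{1/3}$. For small $r_0$, the map $s\mapsto s+F(\Theta_s^{-1}p)-y_W$ is a contraction of the ball of radius $r_1$ about $s_0$. Its fixed point is holomorphic in $(p,y)$ and lies within $O(r^{1/3})$ of $s_0$. From now on $\varrho=O(r^{1/3})$.

*Change of variables.* By a Schur complement, the map $(q,s)\mapsto(\Theta_sq,F(q))$ has Jacobian $\det(I+Q_s/2)^k\det G$, up to sign. On the slice,
$$|\Theta_sq|^2-|q|^2=\operatorname{Tr}Q_s+\langle s,y\rangle+|N_s|^2+\langle N_s^\top N_s,\Delta_w\rangle+\tfrac12|\zeta_s|^2.$$
Since $|s|^2=|Q_s|^2+2|C_s|^2+|\zeta_s|^2$, the identity in (a) holds with
$$\Psi=k\operatorname{Tr}\Big(\log\big(I+\tfrac12Q_s\big)-\tfrac12Q_s+\tfrac18Q_s^2\Big)-\tfrac k2\langle s,y\rangle-\tfrac k2\langle N_s^\top N_s,\Delta_w\rangle+\log\det G.$$

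*Size of $\Psi$.* We show that each of the four terms is $O(rk)$ on the complex ball. Write $s=s_0+e$, with $|e|\le\varrho$.

The first term is $O(k)\,(\|Q_{s_0}\|\,|s_0|^2+|e|^3)=O(rk)$, by the triangle inequality for the Schatten 3-norm. The second is $O(rk)$ because $|y|\le2r$.

In the third term, $\langle N_e^\top N_e,\Delta_w\rangle=O(\varrho^3)$ by (8). The other contributions have the form $\langle N_{s_0}^\top N_t,\Delta_w\rangle$ with $|t|=O(1)$. Here $N_{s_0}^\top N_t=C_{s_0}^\top C_t+B$, where $|B|=O([s_0])=O(r)$. The first summand contributes $O(r)$ by (8). So does the second, because $\langle B,x_0x_0^\top-I\rangle=O(r)$ and $|ww^\top-x_0x_0^\top|=O(1)$.

For the last term, compare $G$ with its value $G_0$ at $(w,s)=(x_0,0)$, which satisfies $\|G_0-I\|_1=O(rk)$. The two linear maps paired in $G$ have bounded operator norm. By (6),
$$\sum_i|Q_{s_i}(w-x_0)|^2+\sum_i|Q_sN_{s_i}w|^2=O(\delta k).$$
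So these maps differ from their values at $(x_0,0)$ by $O(\sqrt{\delta k})$ in Frobenius norm, plus $O(r)$ in operator norm from the motion of $x_H$. Hence $\|G-G_0\|_1=O(\sqrt\delta\,k+rk)$, and $|\log\det G|\le2\|G-I\|_1=O(rk)$.

Cauchy's estimates, with radius $r^{1/3}$ in $p$ and radius $r/2$ in $y$, give the bounds on the derivatives. ∎

**Corollary 5.4 (Lower bound).** *For each fixed $\varepsilon>0$ and all large $k$, every $X\succ0$ satisfies $Z\ge e^{\mathcal F(X)-\varepsilon k}$.*

*Proof.* Choose $r$ small, and then take $\alpha\le r$ and $\delta\le r^2$ as in Lemma 5.2. For $|y|\le\alpha/2$, at least half of $\gamma$ is $r$-good. By Lemma 5.3(a), $\sigma_y$ has mass at least $\frac12e^{-O_R(rk)}$. Now integrate (7) over the half-ball where $\langle(T,0),y\rangle\ge0$. ∎

Proposition 5.1 and Corollary 5.4 prove the variational formula in Theorem 3.4. Together with (4), the corollary also gives $Z_0\le e^kk^{-2k}Z$.

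### 5.4 Covering the measure by cells

The next lemma shows that a weak test, weighted by leverage, prevents the fluctuation determinant from dropping quickly. This holds even in directions along which $X'$ is nearly singular.

**Lemma 5.5 (Leverage test).** *For each $\varepsilon>0$ there is $\theta=\theta(\varepsilon,R)>0$ with the following property. If $X'\succ0$ equals $I+E$ in the coordinates of $X$, and*
$$|\Sigma^{1/2}E\Sigma^{1/2}|\le\theta k,\tag{9}$$
*then $\log\det M(X')\ge\log\det M(X)-\varepsilon k(1+D(E))$.*

*Proof.* The ratio of the determinants is the determinant of the quadratic form
$$\widetilde M(s)=|\zeta_s|^2+\operatorname{Tr}(U_sX'U_sX')$$
on $L$. Let $\nu_i$ be its eigenvalues.

*Very small eigenvalues.* Fix $\ell\ge10$, and let $s_1,\dots,s_j$ be orthonormal eigenvectors for the eigenvalues at most $e^{-\ell}$. Let $P_\ell$ be the spectral projection of $X'$ for $[0,e^{-\ell/4}]$, and let $\rho(\ell)$ be its rank. Put
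$$\Sigma'=\sum_{i\le j}U_{s_i}(I-P_\ell)U_{s_i}\preceq\Sigma.$$
Applying $I-P_\ell\preceq e^{\ell/4}X'$ once and then twice gives
$$\operatorname{Tr}\Sigma'X'\le je^{-3\ell/4},\qquad\operatorname{Tr}\Sigma'(I-P_\ell)\le je^{-\ell/2}.$$

Let $v$ be a unit eigenvector of $\Sigma'$ with eigenvalue $\sigma$. Since $\sigma vv^\top\preceq\Sigma$, we can write $\sqrt\sigma\,v=\Sigma^{1/2}v'$ with $|v'|\le1$. Then (9) gives $\sigma\le\theta k+\sigma v^\top X'v$. Summing over the top $\rho(\ell)$ eigenvalues bounds $\operatorname{Tr}\Sigma'P_\ell$, and so
$$\operatorname{Tr}\Sigma'\le\rho(\ell)\theta k+2je^{-\ell/2}.$$

By Bessel's inequality, $\sum_i|P_\ell U_{s_i}P_\ell|^2\le\min(\rho(\ell)^2,m)\le\rho(\ell)\sqrt m$. Therefore
$$j=\sum_i|s_i|^2\le je^{-\ell}+2\operatorname{Tr}\Sigma'+\rho(\ell)\sqrt m,$$
which gives $j\le3\theta k\rho(\ell)$ for large $k$. Since $\int_{10}^\infty\rho(\ell)\,d\ell\le4D(E)$, integrating over $\ell$ yields
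$$-\log\det\widetilde M\le12\theta kD(E)+\sum_i\min\{10,\log^+(1/\nu_i)\}.$$

*Moderate eigenvalues.* The last sum is at most $10m$, which suffices if $D(E)\ge20R/\varepsilon$. Otherwise $|E|$ is bounded in terms of $\varepsilon$ and $R$, and we bound the sum by $11\|\widetilde M-I\|_1$.

The bilinear form $\widetilde M-I$ is $\operatorname{Tr}(U_sEU_t(X'+I))$. Split the factor $E$ as $PEP+\Pi E+PE\Pi$, using the threshold $\sqrt\theta\,k$. By (9), $\|PEP\|\le\sqrt\theta$, so the first part has trace norm $O(\sqrt\theta\,m)$. Since $\Pi\Sigma\Pi\preceq\sqrt\theta\,kI$, each of the other two parts has squared Frobenius norm $O(\sqrt\theta\,k)$. Thus $\|\widetilde M-I\|_1=O_{\varepsilon,R}(\theta^{1/4}k)$, and a small $\theta$ suffices. ∎

If $\mathcal C$ is a closed convex set with relevant center $X$, its *cell* is the subset on which (9) holds. A cell is convex and has the same center.

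**Proposition 5.6 (Cells are concentrated).** *For each small $\alpha>0$ there is $\theta>0$ such that $\lambda/Z$, restricted to any cell, is $\alpha$-concentrated in the coordinates of the cell's center.*

*Proof.* Apply Lemma 5.5 with $\varepsilon=\alpha^2/400$. By (2), every $X'\succ0$ in the cell satisfies
$$\mathcal F(X')\le\mathcal F(X)+\varepsilon k-\tfrac k4\big(D(E)+|\mathcal AE|^2\big).$$
The event $\langle v,\xi\rangle\ge\beta$ is the half-space $\langle v,(E,\mathcal AE)\rangle\ge\beta$. On it, $D(E)+|\mathcal AE|^2\ge\psi(\beta)/8$. By Proposition 5.1 and Corollary 5.4, its intersection with the cell has probability at most
$$e^{3\varepsilon k-k\psi(\beta)/32}+k^{-k}.$$
For $\alpha\le\beta\le1/\alpha$, this is at most $e^{-k\psi(\beta)/64}$. ∎

**Proposition 5.7 (Finding the cells).** *For each fixed $\theta>0$, a randomized algorithm outputs in time $k^{O(1)}$ a list of cells which, with probability at least $1-e^{-k/2}$, covers all but a fraction $2e^{-k/2}$ of $\lambda$.*

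*Proof.* One *run* starts from $\mathcal C=\mathbb S^n$ and repeats the following steps.

1. Stop if $\mathcal C$ is negligible. Otherwise output its cell, and pass to the coordinates of its center.
2. Draw a standard Gaussian $\Gamma\in\mathbb S^n$ and put $B=\Sigma^{1/2}\Gamma\Sigma^{1/2}/k$. Stop if $|B|>5R$.
3. Intersect $\mathcal C$ with the half-space $\langle B,E\rangle\ge\theta$.

Each cut moves the center by $|E|\ge\theta/5R$. By (3), a run has $O(\log k)$ rounds.

Suppose that $xx^\top$ lies in $\mathcal C$ but not in its cell. Then $\langle B,\Delta\rangle$ is a centered Gaussian with standard deviation at least $\theta$, so it exceeds $\theta$ with probability at least $0.15$. Also $\mathbb E|B|^2\le R^2$, so step 2 stops with probability at most $0.04$. Thus $xx^\top$ survives into the next round with probability at least $0.1$.

It follows that, for every $x$, one run places $xx^\top$ in an output cell or in a final negligible set with probability at least $k^{-O(1)}$. After $k^{O(1)}$ independent runs, the failure probability for each $x$ is at most $e^{-k}$. By Fubini's theorem and Markov's inequality, the failed points have mass at most $e^{-k/2}Z$ with probability at least $1-e^{-k/2}$. The negligible sets have total mass at most $k^{O(1)}Z_0\le e^{-k/2}Z$. ∎

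### 5.5 The algorithm

**The log-concave lift.** Fix a small constant $r\le r_0$ and put $\tau=rk/100$. Let $\chi$ be a nondecreasing $C^2$ function with bounded derivatives, such that $|\chi|\le2$, $\chi(u)=u$ on $[-1,1]$, and $\chi(u)\ge u$ for $u\le0$. For a slice $y$, let $\Omega=\{h<r\}$ and define
$$\widetilde\Psi=\begin{cases}\max\{\tau\chi(\Psi/\tau),\ \frac k8(h-\frac r2)\}&\text{on }\Omega,\\[2pt]\frac k8(h-\frac r2)&\text{elsewhere.}\end{cases}$$
The second entry of the maximum is the larger one when $h\ge2r/3$. So the two formulas agree near the boundary of $\Omega$.

The function $h+2|p|^2$ is convex. Indeed, $h$ is a maximum of a convex function and of quadratics whose Hessians have norm at most $4$. By Lemma 5.3, the Hessian of $\tau\chi(\Psi/\tau)$ has norm $O(r^{1/3}k)$, which is at most $k/2$ for small $r$. Hence $\widetilde\Psi+\frac k4|p|^2$ is locally convex, and therefore convex. Theorem 2.2 lets us sample from $e^{-\widetilde\Psi}\gamma$ and estimate its mass $I(y)$.

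We have $\widetilde\Psi=\Psi$ on $\Omega_0=\{h\le r/4,\ |\Psi|\le\tau\}$.

**Choice of constants.** Take $r'$ much smaller than $r$, and take $\alpha\le r'$ and $\delta\le r'^2$ from Lemma 5.2 for $r'$. For $|y|\le\alpha/2$, Lemma 5.3 applied at scale $O(r')$ gives two facts.

(i) If $q$ is an $r'$-good point of the slice, $[s]\le r'$ and $|s|\le K_0$, then $\Theta_sq$ lies in $\Omega_0$ and has coordinates $(q,s)$.

(ii) $\int_\Omega e^{-\Psi}d\gamma\ge\frac12e^{-O_R(r'k)}\ge e^{-\tau}$.

Finally, choose $\theta$ so that cells are $\alpha/4$-concentrated, and compute cells $\mathcal D_1,\dots,\mathcal D_J$ by Proposition 5.7.

**One trial.**

1. Choose $j\le J$ uniformly and work in the coordinates of the center of $\mathcal D_j$. Choose $y$ uniformly in the ball $\mathcal B_j=\{|y|\le\alpha/2\}$.
2. Compute the weight $\mathsf w=J\operatorname{vol}(\mathcal B_j)\,\omega(y)\,I(y)$.
3. Sample $p$ from $e^{-\widetilde\Psi}\gamma/I(y)$. Reject unless $p\in\Omega_0$.
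4. Compute the coordinates $(q,s)$ of $p$. Let $x$ be the matrix part of $q$, multiplied on the right by a uniformly random orthogonal matrix and returned to the original coordinates. Accept $x$ if $\mathcal D_j$ is the first cell that contains $xx^\top$.

The last step is the Karp–Luby device for overlapping sets [10].

**The trial is almost unbiased.** Define $\lambda'(\cdot)=\mathbb E[\mathsf w\,\mathbf 1\{\text{accept},\ x\in\cdot\}]$. By (7) and Lemma 5.3(a), $\lambda'\le\lambda$.

By (i) and Lemma 5.2, $\lambda'\ge(1-e^{-ck})\lambda$ on the set of points that, relative to their first cell, are $r'$-good and have $|y|\le\alpha/2$. Inside each cell, both conditions fail on only an exponentially small fraction of the total mass. For goodness this is Lemma 5.2. For $y$ it follows from $\alpha/4$-concentration and a $1/2$-net of a sphere of bounded dimension. Therefore $\lambda'$ has mass at least $(1-e^{-c'k})Z$ for some constant $c'>0$.

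**The weights are bounded.** We have $\widetilde\Psi\ge\min(\Psi,\tau)$ on $\Omega$, and $\widetilde\Psi\ge\tau$ elsewhere. By (ii), $I(y)\le2\int_\Omega e^{-\Psi}d\gamma$.

Suppose that $|y'-y|\le1/k$ and $\langle(T,0),y'-y\rangle\ge0$. Then $\omega(y)=O(\omega(y'))$. The Lipschitz bound in Lemma 5.3(a) shows that $I(y)$ is at most a constant times the mass of $\sigma_{y'}$. Averaging over this half-ball and using (7) gives
$$\mathsf w\le k^{O(1)}Z.$$

**Conclusion.** By Hoeffding's inequality, the average of $\mathsf w\mathbf 1\{\text{accept}\}$ over $k^{O(1)}$ trials estimates $Z$ to any inverse polynomial relative accuracy. Selecting an accepted trial with probability proportional to its weight gives a sample from $\lambda/Z$ with the same order of error. The errors from Theorem 2.2 can be made polynomially smaller than the reciprocal of the number of trials. This proves Theorem 3.4. ∎

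## 6 Hardness Below Linear Rank

We now prove Theorem 3.3, with notation local to this section. A *spin* is a uniform unit vector in $\mathbb R^k$. An instance $Y$ specifies an arbitrary quadratic energy $\sum Y_{ij}\langle v_i,v_j\rangle$ in the spins. Adding uncoupled spins does not change $\mathcal E(Y)$.

### 6.1 Two gadgets

For unit vectors $u_1,u_2,u_3$ with Gram matrix $G$, and for $0<\rho<1$, put
$$g_\rho(u_1,u_2,u_3)=\det(\rho G+(1-\rho)I)^{-1/2}.$$

**Lemma 6.1 (Fluctuation gadget).** *Let $B=(\rho\mathbf 1\mathbf 1^\top+(1-\rho)I_3)^{-1}$ and $K\ge\operatorname{poly}(k,\frac1{1-\rho},\frac1\varepsilon)$. Then three spins $v_1,v_2,v_3$ satisfy*
$$\mathbb E\exp\Big(-\tfrac K2\sum_{a,b}B_{ab}\langle v_a-u_a,v_b-u_b\rangle\Big)=e^{\pm\varepsilon}\,c\,g_\rho(u_1,u_2,u_3),$$
*where $c=\operatorname{vol}(S^{k-1})^{-3}(2\pi/K)^{3(k-1)/2}(\det B)^{-k/2}$.*

*Proof.* Since $B\succeq I/3$, the integrand is at most $e^{-K^{1/4}/6}$ outside the region $\sum|v_a-u_a|^2\le K^{-3/4}$. Inside it, replace $v_a-u_a$ by its projection onto $u_a^\perp$. This changes the exponent by $O(\|B\|K^{-1/8})$ and the surface element by a factor $1+O(K^{-3/4})$.

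We obtain a Gaussian integral over $\mathcal T=\bigoplus_au_a^\perp$. It is at least $(K\|B\|)^{-O(k)}$, so the discarded tails are negligible. The space $\mathcal T^\perp$ has the orthonormal basis $e_a\otimes u_a$. Jacobi's identity for complementary minors gives
$$\det\big((B\otimes I)|_{\mathcal T}\big)=(\det B)^k\det\big((B^{-1}\otimes I)|_{\mathcal T^\perp}\big)=(\det B)^k\det(\rho G+(1-\rho)I).\qquad∎$$

So each factor $g_\rho$ can be produced at the cost of three new spins.

**Lemma 6.2 (Pinning a frame).** *Let $p_1,\dots,p_\ell$ be unit vectors in $\mathbb R^D\subseteq\mathbb R^k$. Suppose that the first $D$ of them are $e_1,\dots,e_D$, and that they include all $(e_i+e_j)/\sqrt2$ with $i<j$. Put*
$$\mathsf H(v)=\sum_l\Big|v_l-\sum_{i\le D}p_{l,i}v_i\Big|^2.$$
*Let $V(v,u)>0$ be a function of the Gram matrix of the spins $v$ and of further spins $u$, such that $\log V$ is bounded by $\kappa$ and is $\kappa$-Lipschitz. Then for $K\ge\operatorname{poly}(k,\ell,\kappa)$,*
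$$\frac{\mathbb E[e^{-K\mathsf H}V]}{\mathbb E[e^{-K\mathsf H}]}=e^{\pm1}\,\mathbb E_uV(p,u).$$

*Proof.* If $\mathsf H\le\tau^2$, then $|\langle v_i,v_j\rangle|\le3\tau$ for $i<j\le D$. Hence $v$ is within $\operatorname{poly}(\ell)\tau$ of an orthogonal image of $p$.

Considering a small ball around $p$ shows that $\Pr(\mathsf H\le\tau^2/2)\ge(\tau/k\ell)^{O(k\ell)}$. So under the weight $e^{-K\mathsf H}$, the event $\mathsf H>\tau^2$ has probability at most $e^{-K\tau^2/2}(k\ell/\tau)^{O(k\ell)}$. Choose $\tau$ polynomially small and then $K$ polynomially large. ∎

### 6.2 The reduction

Take an instance of Multicolored Clique with $d$ classes, each identified with $\mathbb Z_N$. We may assume that $N\ge d$ and that $N$ is large. Suppose that $k\ge N^C$ for a large absolute constant $C$.

For $a\le d$, let $c_a(\vartheta)=\cos\vartheta\,e_{2a-1}+\sin\vartheta\,e_{2a}$. Pin a frame in $\mathbb R^{2d}$ that includes the vectors
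$$p^{ij}_{ab}=\frac{c_a(\pi i/N)+c_b(\pi j/N)}{\sqrt2}\qquad(a<b,\ i,j\in\mathbb Z_N).$$

**Confining spins to circles.** Take spins $u_1,\dots,u_d$ and the weight
$$V_0=\prod_ag_{\rho_0}(u_a,e_{2a-1},e_{2a})^{2k},\qquad1-\rho_0^2=\epsilon_0=\frac1{64k^2}.$$
Under this weight the $u_a$ are independent. The angle $\vartheta_a$ of the projection of $u_a$ onto the $a$-th plane is uniform. It is independent of the squared distance $y$ from $u_a$ to that plane, and $y$ has density proportional to $y^{k/2-2}(\epsilon_0+\rho_0^2y)^{-k}$. Comparing the ranges $y>k^{-2}$ and $y\le\epsilon_0$ gives
$$\Pr(y>k^{-2})\le4^k(\epsilon_0k^2)^{k/2+1}\le2^{-k}.\tag{10}$$

**Encoding the edges.** Put $\beta=N^{-7}$. Let $\beta^{ij}_{ab}=\beta$ if vertex $i$ of class $a$ is adjacent to vertex $j$ of class $b$, and let $\beta^{ij}_{ab}=4\beta$ otherwise. With $t=N^2$ and $(\rho^{ij}_{ab})^2=2/(2+\beta^{ij}_{ab})$, define
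$$V_1=\prod_{a<b}\prod_{i,j}g_{\rho^{ij}_{ab}}(u_a,u_b,p^{ij}_{ab})^{2t}.$$
When $u_a=c_a(\vartheta_a)$ for all $a$, this is a known constant times $\prod_{a<b}f_{ab}(\vartheta_a,\vartheta_b)^t$, where
$$f_{ab}=\prod_{i,j}\frac1{\beta^{ij}_{ab}+D_{ij}},\qquad D_{ij}(\vartheta,\vartheta')=\sin^2\Big(\vartheta-\frac{\pi i}N\Big)+\sin^2\Big(\vartheta'-\frac{\pi j}N\Big).$$

Let $f_0\ge f_{ab}$ be the same product with every $\beta^{ij}_{ab}$ replaced by $\beta$. It is $\pi/N$-periodic in each variable. The multiplication formula for the sine gives
$$\prod_{i\in\mathbb Z_N}\Big(\sinh^2\sigma+\sin^2\Big(\vartheta-\frac{\pi i}N\Big)\Big)=4^{1-N}\big(\sinh^2N\sigma+\sin^2N\vartheta\big).\tag{11}$$
Hence $f_0$ is maximized, in each variable separately, at the multiples of $\pi/N$. Put $f^*=f_0(0,0)$ and
$$\Gamma=\prod_{a<b}\frac{f_{ab}}{f^*},$$
so that each factor of $\Gamma$ is at most $1$.

*Suppose there is a clique.* At the corresponding grid point, every nonedge has $D_{ij}\ge4/N^2$. So each factor of $\Gamma$ is at least $1-\beta N^4$, and $\Gamma\ge0.99$.

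*Suppose there is no clique.* Given any angles, round them to the nearest grid points. Some pair $(a,b)$ is rounded to a nonedge, and by periodicity we may label it $(0,0)$. If $D_{00}\le2\beta$, then
$$f_{ab}\le f_0\,\frac{\beta+D_{00}}{4\beta+D_{00}}\le\frac{f^*}2.$$
Otherwise, say, $\sin^2\vartheta_a>\beta$, with $|\vartheta_a|\le\pi/2N$. Apply (11) for each $j$. For $j=0$ we have $\sinh^2\sigma=\beta$, and we obtain
$$\frac{f_{ab}}{f^*}\le\frac{f_0(\vartheta_a,0)}{f_0(0,0)}\le\frac{\sinh^2N\sigma}{\sinh^2N\sigma+\sin^2N\vartheta_a}\le\frac{1.2}{1.2+0.4}=\frac34.$$
So $\Gamma\le3/4$ everywhere.

The function $\log\Gamma$ is $N^{O(1)}$-Lipschitz. The average of $\Gamma^t$ over the angles is therefore at least $0.9^tN^{-O(d)}$ if there is a clique, and at most $0.75^t$ if there is none. These bounds differ by a factor $e^{\Omega(N^2)}$.

**Proof of Theorem 3.3(a).** The size and the Lipschitz constant of $\log V_1$ are $N^{O(1)}$. By (10), for large $C$, the ratio $\mathbb E[V_0V_1]/\mathbb E[V_0]$ determines the average of $\Gamma^t$ within a constant factor. By Lemmas 6.1 and 6.2, this ratio is determined within a constant factor by two values of $\mathcal E$, each known within $1$. The two instances have couplings of size $k^{O(1)}$ and use at most $6kd+N^{O(1)}\le7kd$ spins.

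Choose the least $n$ with $k(n)\ge N^C$ and $7dk(n)\le n$. Since $\sqrt{2n}\le k(n)=o(n)$, we have $n\le f(d)+N^{O(1)}$ for some function $f$. A polynomial time estimator would thus contradict the randomized ETH. If $k(n)\le n^{1-c}$, then $n=N^{O(1)}$, and the estimator would place NP in BPP. ∎

**Proof of Theorem 3.3(b).** We reduce (a) to (b). We may assume that $Y$ has zero diagonal. By Fenchel duality,
$$\mathcal E(Y)=\sup_{A\in S}\big(\operatorname{OPT}(A)-\langle Y,A\rangle\big).$$
The function $\operatorname{OPT}$ is concave and attains its maximum $0$ at $I$, the mean of $\mu$. Restricting $A$ to $(1-\eta)S+\eta I$ therefore changes the supremum by at most $\eta n|Y|$. This set lies in the $\eta$-interior of $S$.

A solution $Y^\circ$ of accuracy $\varepsilon$ at $A$ is an approximate supergradient, because
$$\operatorname{OPT}(A')\le f_{A'}(Y^\circ)\le\operatorname{OPT}(A)+\varepsilon+\langle Y^\circ,A'-A\rangle.$$
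By Lemma 4.2, $|Y^\circ|\le\operatorname{poly}(n,1/\eta)$. So projected supergradient ascent, with inverse polynomial $\eta$ and $\varepsilon$, finds $\mathcal E(Y)$ within $1$ using polynomially many calls to the solver. ∎

## 7 Applications

### 7.1 Correlation matrices and vector spin models

The elliptope is regular at every rank. Indeed, when the rows $x_i$ are close to unit vectors,
$$|\operatorname{diag}(t)x|^2=\sum_it_i^2|x_i|^2\ge|t|^2/2.$$
So for every fixed $c>0$, the $O(k)$ model on $n$ spins with $k\ge cn$ can be sampled, and its partition function approximated, in polynomial time. The couplings may have arbitrary signs and any polynomially bounded size. Under the randomized ETH, the partition function cannot be approximated in polynomial time when $\sqrt{2n}\le k=o(n)$, although the ground state energy is then the value of a semidefinite program. In particular, a spectrahedral convex hull does not by itself make a maximum entropy problem tractable.

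### 7.2 Products of Stiefel manifolds

Semidefinite relaxations of orthogonal synchronization require each $d\times d$ diagonal block of $X$ to be the identity. Then $\mathcal M$ is a product of Stiefel manifolds, $\mu$ is the product of their invariant measures, and $m=n(d+1)/2$. The computation above, applied to each block, proves regularity. Theorem 3.2 therefore applies for every fixed $d$ and every $k\ge cn$.
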